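\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\av}[2]{\langle#1\rangle_{#2}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A R\'enyi conditional mutual information of order above one,
and strong converse bounds for quantum wiretap channels with public discussion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong converse bound of Hayashi, Tyagi and Watanabe for classical
wiretap channels with public feedback rests on the distance from Markov
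chains. For quantum states this distance is not the conditional mutual
information. We supply a replacement: for every order $1<\alpha\le 2$, a
single-letter R\'enyi conditional mutual information of finite-dimensional
quantum states. It is additive and self-dual, is monotone under local
channels at both terminals and under public communication, and tends to
$I(A:B|E)$ as $\alpha\to1$. For classical distributions it is the R\'enyi
divergence from the Markov chains, and for trivial $E$ it is the doubly
minimized sandwiched R\'enyi mutual information.

It follows that the maximal conditional mutual information is an exponential
strong converse bound for every finite-dimensional quantum wiretap channel,
uniformly in the (finite) number of rounds of two-way public discussion.
For physically degraded classical-quantum-quantum (cqq-)channels, among
others, the bound is the capacity. The method extends to conference keys
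for any number of users.
\end{abstract}

\section{Introduction}
Public discussion changes the theory of Wyner's wiretap channel~\cite{Wyner}.
Maurer~\cite{Maurer} and Ahlswede and Csisz\'ar~\cite{AC} showed that it can
raise the secret rate, though not beyond the conditional mutual information
$I(X:Y|Z)$ of sender and receiver given the eavesdropper. Tyagi and
Watanabe~\cite{TW} for sources, and Hayashi, Tyagi and Watanabe~\cite{HTW}
for channels, made this bound a strong converse. They compare the true
distribution with a Markov chain $X-Z-Y$, from which no key can be extracted,
and use that $I(X:Y|Z)$ is the relative entropy to the nearest such chain.

For quantum outputs, Winter~\cite{Winter} proved a ``pretty strong'' converse
for degraded channels without discussion, and remarked that the argument
of~\cite{HTW} appears to need classical outputs. The problem without
discussion has since been solved: see Beigi and Tomamichel~\cite{BT} and
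Wilde~\cite{Wilde}, and for general wiretap channels Cheng, Hirche and
Tomamichel~\cite{CHT}. With discussion, the quantum conditional mutual
information is known to give weak converses~\cite{CEHHOR,TGW}, while strong
converses have been obtained from relative entropy distances to sets of
useless states~\cite{WTB,BHPTW}. Taking the quantum Markov chains as that set
does not recover the classical theorem. The distance to them can be far larger
than $I(A:B|E)$~\cite{ILW}, even after regularization~\cite{CSchW}.

What one would like is a R\'enyi version of $I(A:B|E)$, of order greater than
one, that neither party can increase. The search for R\'enyi conditional
mutual informations was begun by Berta, Seshadreesan and Wilde~\cite{BSW}, who
obtained data processing at one terminal; see~\cite{Survey} for a survey.
Data processing at both terminals, together with additivity, was achieved
recently for orders up to one, by Rubboli, Arqand and Wilde~\cite{RAW} and by
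George, Berta and Tomamichel~\cite{GBT}. We construct such a quantity for the
orders $1<\alpha\le2$ and show that it is also monotone under public
communication (Theorem~\ref{thm:cmi}). The quantum version of the theorem
of~\cite{HTW} follows (Theorem~\ref{thm:converse}), as does an extension to
many users (Theorem~\ref{thm:conference}).

Several ingredients are borrowed. Representing entropies by Schur--Weyl
observables on many copies is standard; see~\cite{HT} for R\'enyi quantities
and~\cite{CSW} for strong subadditivity. Combining such observables by operator
geometric means is an idea of Bug\'ar and Vrana~\cite{BV}, who used it for
positive combinations of entanglement entropies. Our operator inequalities
come from one of Lin, Kim and Hsieh~\cite{LKH}, and the induction over a
protocol follows the weak converses of~\cite{CW,TGW}. The observation that
makes the construction work is that the two \emph{negative} terms of
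$I(A:B|E)$ commute with all the others. A single geometric mean can therefore
be written either without Alice's system or without Bob's.

\section{Wiretap channel with public discussion and strong converse}
All Hilbert spaces are finite dimensional, and logarithms are binary. We write
$S$ for the von Neumann entropy, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$
for the fidelity and $P=\sqrt{1-F^2}$ for the purified distance.

A \emph{wiretap channel} is a cptp map $W$ from $A'$ to
$\widetilde A\ox B\ox E$. Bob receives $B$, Eve receives $E$, and
$\widetilde A$, usually trivial, returns to Alice. If $A'$ is trivial, $W$ is
a source. A \emph{cqq-channel} measures its input in a basis $\{\ket x\}$ and
prepares $\rho_x^{BE}$. Put
\begin{equation}\label{eq:IW}
  I(W):=\max_{\phi} I(R\widetilde A:B|E)_{W(\phi)},
\end{equation}
where $\phi$ ranges over pure states on $R\ox A'$ with $R\simeq A'$. For a
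cqq-channel, data processing gives $I(W)=\max_{P_X}I(X:B|E)$.

In an \emph{$n$-use protocol}, Alice and Bob start uncorrelated and take
finitely many steps. In each step either Alice feeds part of her memory into
$W$, or one of them applies a local instrument with finitely many outcomes
and announces the outcome. Each step may depend on the earlier announcements,
and $W$ is used $n$ times in all. Finally they measure their memories and
obtain $U,\widehat U\in[M]$. Eve holds $E^n$ and the transcript $T$. No bound
is imposed on the number of steps or on the size of the memories. Message
transmission is the special case in which Alice draws $U$ at the start.

With $\Delta^{U\widehat U}=\frac1M\sum_u\proj{uu}$, the \emph{fidelity} of the
protocol is
\[
  F:=\max_\sigma F\bigl(\rho^{U\widehat UE^nT},\Delta^{U\widehat U}\ox\sigma^{E^nT}\bigr).
\]
As in~\cite{Winter}, it has \emph{transmission error $\epsilon$} and
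\emph{privacy error $\delta$} if $P(\rho^{U\widehat U},\Delta^{U\widehat U})\le\epsilon$
and $P(\rho^{UE^nT},\Delta^U\ox\sigma)\le\delta$ for some state $\sigma$.
Let $M(n,\epsilon,\delta)$ be the largest $M$ for which this is possible.
The two criteria are related by
\begin{equation}\label{eq:criteria}
  F\ \ge\ \sqrt{1-\delta^2}-\epsilon .
\end{equation}
Indeed, split $\rho^{UE^nT}=\rho_=+\rho_{\ne}$ according to whether
$U=\widehat U$. Then $F\ge F(\rho_=,\Delta^U\ox\sigma)$ and
$\tr\rho_{\ne}\le\epsilon^2$, and the fidelity is subadditive in its first
argument. If instead $\epsilon$ is the error probability and $\delta$ a trace
distance, then $F\ge\tr\rho_=-\tr(\rho_=-\Delta^U\ox\sigma)_+\ge1-\epsilon-\delta$.

The classical result to be generalized is the following.

\begin{theorem}[Hayashi/Tyagi/Watanabe~\cite{HTW}]
For a classical wiretap channel with public feedback, codes of error
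probability $\epsilon$ and variational leakage $\delta$, with
$\epsilon+\delta<1$, have asymptotic rate at most $\max_{P_X}I(X:Y|Z)$.
\hfill$\blacksquare$
\end{theorem}

To define our substitute for the distance from Markov chains, fix
$1<\alpha\le2$ and set, throughout the paper,
\[
  s:=\frac{2(\alpha-1)}{\alpha}\in(0,1],\qquad p:=\frac2{1+s}\in[1,2).
\]
For a vector $v\in A\ox B\ox E\ox L$ and a group $X$ of the factors, let $v^X$
be the reduced operator of $\proj v$, and let
$\|v\|_X:=\bigl(\tr(v^X)^{p/2}\bigr)^{1/p}$. This is the Schatten $p$-norm of
$v$, read as a matrix between $X$ and the other factors.

\begin{definition}[R\'enyi conditional mutual information]\label{def:cmi}
Let $\tn{\cdot}$ be the complex interpolation norm halfway between
$\|\cdot\|_{AE}$ and $\|\cdot\|_{BE}$,
\[
  \tn v:=\inf_f\ \sup_{y\in\mathbb R}\ \max\bigl\{\|f(iy)\|_{AE},\|f(1+iy)\|_{BE}\bigr\},
\]
where $f$ is bounded and continuous on $0\le\operatorname{Re}z\le1$,
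holomorphic inside, and $f(\frac12)=v$. Put
\[
  Q(v):=\max_{\sigma,\tau}\ \tn{(\sigma\ox\tau)^{s/4}v}^2 ,
\]
with states $\sigma$ on $E$ and $\tau$ on $L$. For a state $\rho^{ABE}$ with
purification $\psi\in A\ox B\ox E\ox L$,
\[
  I_\alpha(A:B|E)_\rho:=\frac{\alpha}{\alpha-1}\log Q(\psi)=\frac2s\log Q(\psi).
\]
Define $I_\alpha(W)$ by putting $I_\alpha$ in place of $I$ in Eq.~(\ref{eq:IW}).
\end{definition}

\begin{theorem}\label{thm:cmi}
For $1<\alpha\le2$, the quantity $I_\alpha$ is non-negative and independent of
the purification, and it has the following properties.
\begin{enumerate}
\item[(i)] \emph{Symmetry and duality.}
 $I_\alpha(A:B|E)=I_\alpha(B:A|E)=I_\alpha(A:B|L)$.
\item[(ii)] \emph{Data processing.} It does not increase under cptp maps on
 $A$ or on $B$. Also $I_\alpha(A:B|CE)\le I_\alpha(A:BC|E)$.
\item[(iii)] \emph{Public communication.} If an instrument on $A$ or on $B$
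 turns $\rho$ into $\rho_t$ with probability $p_t$, then
 \[
   \sum_tp_t\,2^{\frac s2I_\alpha(A:B|E)_{\rho_t}}\le2^{\frac s2I_\alpha(A:B|E)_\rho}.
 \]
\item[(iv)] \emph{Additivity.} It is additive on tensor products of states.
\item[(v)] \emph{Chain rule.} For every state $\rho^{AA'B_0E_0}$ and every
 wiretap channel $W$ acting on $A'$,
 \[
   I_\alpha(A\widetilde A:B_0B|E_0E)_{W(\rho)}\le I_\alpha(AA':B_0|E_0)_\rho+I_\alpha(W).
 \]
\item[(vi)] \emph{Keys.} If $|A|=|B|=M$, then for every state $\sigma^E$,
 \[
   F(\rho^{ABE},\Delta^{AB}\ox\sigma^E)^2\le M^{-s/2}\,2^{\frac s2I_\alpha(A:B|E)_\rho}.
 \]
\item[(vii)] \emph{Limit.} With $\ell=\log(1+2|B|)$ and $s<1/(2\ell)$,
 $\ |I_\alpha(A:B|E)-I(A:B|E)|\le4s\ell^2$.
\item[(viii)] \emph{Special cases.} For trivial $E$ it equals
 $\min_{\sigma,\tau}\widetilde D_\alpha(\rho^{AB}\|\sigma^A\ox\tau^B)$, with
 the sandwiched R\'enyi divergence $\widetilde D_\alpha$. For a classical
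 distribution $\mu_{XYZ}$ it equals $\inf_{\mu'}D_\alpha(\mu\|\mu')$, the
 infimum being over Markov chains $X-Z-Y$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:operators}. We first derive the converse.

\begin{theorem}\label{thm:converse}
For every wiretap channel $W$, every $n$-use protocol and $1<\alpha\le2$,
\begin{equation}\label{eq:main}
  F^2\le2^{-\frac{\alpha-1}{\alpha}\left(\log M-nI_\alpha(W)\right)}.
\end{equation}
With $\ell=\log(1+2|B|)$, if $\log\frac1F<\frac n4$, then
\begin{equation}\label{eq:sqrt}
  \log M\le nI(W)+8\ell\sqrt{n\log\tfrac1F}.
\end{equation}
Thus $F\le2^{-n\min\{1/4,\ \eta^2/(64\ell^2)\}}$ at every rate of at least
$I(W)+\eta$, $\eta>0$, and
\[
  \log M(n,\epsilon,\delta)\le nI(W)+O(\sqrt n)
  \qquad\text{whenever }\epsilon^2+\delta^2<1.
\]
\end{theorem}

\begin{IEEEproof}
Let $c=2^{\frac s2I_\alpha(W)}$. At a given stage, let $t$ be the transcript so
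far, $p_t$ its probability and $n_t$ the number of channel uses made. Let
$\rho_t$ be the conditional state of the two memories and Eve's outputs.
Consider
\[
  \sum_tp_t\,c^{-n_t}\,2^{\frac s2I_\alpha(A:B|E)_{\rho_t}}.
\]
At the start all systems may be taken one-dimensional, and the sum is $1$.
No step increases it, by (iii) and (v), and neither do the final
measurements, by (ii). Hence at the end
$\sum_tp_t2^{\frac s2I_\alpha(U:\widehat U|E^n)_{\rho_t}}\le c^n$.

Dephasing $T$ cannot lower the fidelity, so the optimal $\sigma$ has the form
$\sum_tr_t\sigma_t\ox\proj t$. By Cauchy--Schwarz and (vi),
\[
  F^2=\Bigl(\sum_t\sqrt{p_tr_t}\,F(\rho_t,\Delta\ox\sigma_t)\Bigr)^2
  \le\sum_tp_tF(\rho_t,\Delta\ox\sigma_t)^2\le M^{-s/2}c^n,
\]
which is Eq.~(\ref{eq:main}). With $g=\log\frac1F$ and (vii), it gives
$\log M\le nI(W)+4ns\ell^2+4g/s$ for $s<1/(2\ell)$. Choose
$s=\sqrt{g/n}/\ell$, or let $s\to0$ if $g=0$, to get Eq.~(\ref{eq:sqrt}).
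The last two claims follow from Eqs.~(\ref{eq:sqrt}) and (\ref{eq:criteria}).
\end{IEEEproof}

Processing each of Eve's outputs by a cptp map ${\cal D}$ can only increase
$F$, and $\ell$ does not depend on $E$. So Eq.~(\ref{eq:sqrt}) also holds with
the intrinsic information $\inf_{\cal D}I({\cal D}\circ W)$ in place of $I(W)$.

\begin{corollary}\label{cor:capacity}
Let $W$ be a cqq-channel such that either
\begin{enumerate}
\item[(a)] it is physically degraded, i.e.\ $\rho_x^{BE}={\cal R}(\rho_x^B)$
 for all $x$ and a cptp map ${\cal R}$; or
\item[(b)] $\rho_x^{BE}=\rho_x^B\ox\rho_x^E$, and the $\rho_x^B$ commute.
\end{enumerate}
Then for all $\epsilon,\delta>0$ with $\epsilon^2+\delta^2<1$,
\[
  \lim_{n\to\infty}\frac1n\log M(n,\epsilon,\delta)=\max_{P_X}I(X:B|E).
\]
In case (a) this rate is achieved without any discussion.
\end{corollary}

\begin{IEEEproof}
The converse is Theorem~\ref{thm:converse}. In case (a),
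$I(X:B|E)=I(X:B)-I(X:E)$, which is achievable by wiretap
coding~\cite{Devetak,CWY}. In case (b), Bob's output is a classical variable
$Y$ with $I(Y:E|X)=0$, so $I(X:Y|E)=I(Y:X)-I(Y:E)$. This is achievable with
i.i.d.\ inputs and one public message from Bob~\cite{DW}.
\end{IEEEproof}

\section{Entropies as operators and proof of Theorem~\ref{thm:cmi}}
\label{sec:operators}
We work on $k$ copies of all systems and let $k\to\infty$, with everything else
fixed. For operators or numbers, $Z\lesssim Z'$ means $Z\le(k+1)^aZ'$, where
$a$ depends only on the single-copy dimensions and the alphabets involved.
We write $\asymp$ if this holds in both directions, and
$\av Zv=\bra vZ\ket v$. Such factors disappear on taking $k$-th roots. This is
why the steps of a protocol cost nothing, however many there are.

In the Schur--Weyl decomposition
$X^{\ox k}=\bigoplus_\nu{\cal U}_\nu\ox{\cal V}_\nu$, let $d_\nu$ be the
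dimension of the irreducible $S_k$-module ${\cal V}_\nu$, let
$m_\nu=\dim{\cal U}_\nu$, and let $\Pi_\nu$ project onto the summand. We use
the standard estimates $\sum_\nu m_\nu\lesssim1$ and
$d_\nu\gtrsim2^{kS(\nu/k)}$~\cite{Hayashi}. Define
\[
  \Gamma_X:=\sum_\nu d_\nu\Pi_\nu,\qquad C_{X|Y}:=\Gamma_{XY}\Gamma_Y^{-1}.
\]
These are operator versions of $2^{kS(X)}$ and $2^{kS(X|Y)}$. Below,
$H\subseteq S_k$ is the stabilizer of a word over a fixed alphabet, hence a
product of symmetric groups of blocks. A superscript $H$ denotes the tensor
product of the corresponding operators of the blocks. ``Invariant'' alone
refers to $H=S_k$.

\begin{lemma}\label{lem:SW}
\begin{enumerate}
\item[(a)] $\Gamma_X^H$ commutes with every $H$-invariant operator on
 $X^{\ox k}$, and $\Gamma_{X'}V^{\ox k}=V^{\ox k}\Gamma_X$ for linear
 $V:X\to X'$. In particular $\Gamma_X$ and $\Gamma_Y$ commute if $X$ and $Y$
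 are nested or disjoint.
\item[(b)] $\Gamma^H_X$ and $\Gamma^H_Y$ preserve the space of $H$-invariant
 vectors in $(XY)^{\ox k}$, and agree on it.
\item[(c)] $\tr(\Gamma_X^H)^{-1}\lesssim1$, and every $H$-invariant
 $\sigma\ge0$ satisfies $\sigma\le(\tr\sigma)(\Gamma_X^H)^{-1}$.
\item[(d)] There is a probability measure ${\rm d}\sigma$ on the states of $X$
 such that $\Gamma_X^{-r}\lesssim\int(\sigma^r)^{\ox k}\,{\rm d}\sigma$ for
 $0<r\le1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) holds because $\Gamma^H$ represents a central element of the group
algebra of $H$. For (b), a permutation on $X$ acts on invariant vectors as its
inverse on $Y$, and every element of $H$ is conjugate in $H$ to its inverse.
For (c), $\tr\Gamma_X^{-1}=\sum_\nu m_\nu$, and by Schur's lemma each
eigenvalue of $\sigma$ in an isotypic component has multiplicity at least the
dimension of the irreducible module. For (d), average $(\sigma^r)^{\ox k}$ over
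the unitary orbit of states with spectrum $\nu/k$. The result is a
non-negative combination of the isotypic projectors. The highest weight vector
shows that the coefficient of $\Pi_\nu$ is at least
$2^{-rkS(\nu/k)}/m_\nu\gtrsim d_\nu^{-r}$. Now average over the polynomially
many $\nu$.
\end{IEEEproof}

The next lemma gives operator forms of strong subadditivity, and of the
subadditivity and concavity of conditional entropy.

\begin{lemma}\label{lem:SSA}
\[
 \text{(a) }\ C_{X|YZ}\lesssim C_{X|Y},\qquad
 \text{(b) }\ C_{XX'|YY'}\lesssim C_{X|Y}\ox C_{X'|Y'},\qquad
 \text{(c) }\ C^H_{X|Y}\lesssim C_{X|Y}.
\]
\end{lemma}

\begin{IEEEproof}
We start from the inequality of~\cite{LKH}: for positive definite
$\sigma^{XY}$ and $\tau^{YR}$,
\begin{equation}\label{eq:LKH}
  \sigma^{XY}\ox(\tau^R)^{-1}\le\sigma^X\ox(\tau^{YR})^{-1}.
\end{equation}
For completeness, here is a proof. Let $a_{ij}$ and $b_{jl}$ be the blocks of
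$a=(\sigma^{XY})^{1/2}(\sigma^X)^{-1/2}$ and
$b=(\tau^R)^{-1/2}(\tau^{YR})^{1/2}$ in a basis of $Y$. Then
$\sum a_{ij}^\dagger a_{ij}=1$ and $\sum b_{jl}b_{jl}^\dagger=1$. By
Cauchy--Schwarz,
$|\bra vab\ket w|=|\sum_{ijl}\langle b_{jl}^\dagger v_i|a_{ij}w_l\rangle|\le\|v\|\|w\|$.
Thus $\|ab\|\le1$, which is Eq.~(\ref{eq:LKH}).

Next we claim that every $H$-invariant $\sigma>0$ on $(XY)^{\ox k}$, with
marginal $\sigma^X$ on $X^{\ox k}$, satisfies
\begin{equation}\label{eq:master}
  \sigma\,\Gamma^H_{XY}\lesssim\sigma^X\,\Gamma_X^H .
\end{equation}
Both sides are positive and $H$-invariant, so it is enough to compare them on
$H$-invariant states. The canonical purification $v\in(XYR)^{\ox k}$ of such a
state, $R\simeq XY$, is an $H$-invariant vector. Let
$\tau=(\Gamma^H_{YR})^{-1}$. Lemma~\ref{lem:SW}(c) gives
$\Gamma_R^H\lesssim(\tau^R)^{-1}$. By Lemma~\ref{lem:SW}(b) and
Eq.~(\ref{eq:LKH}),
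\[
  \av{\sigma\Gamma^H_{XY}}v=\av{\sigma\ox\Gamma^H_R}v
  \lesssim\av{\sigma^X\ox\Gamma^H_{YR}}v=\av{\sigma^X\Gamma^H_X}v .
\]

In the remainder we multiply inequalities only by positive operators that
commute with both sides, by Lemma~\ref{lem:SW}(a).

(a) Apply Eq.~(\ref{eq:master}) with $H=S_k$ to $\sigma=1_X\ox\Gamma_{YZ}^{-1}$,
tracing out $Z$, and use $\tr_Z\Gamma_{YZ}^{-1}\lesssim\Gamma_Y^{-1}$ from
Lemma~\ref{lem:SW}(c).

(b) Let $\Theta_{X:Y}=\Gamma_X\Gamma_Y\Gamma_{XY}^{-1}=\Gamma_XC_{X|Y}^{-1}$.
By (a), $\Theta_{X:Y}\lesssim\Theta_{X:YZ}$. Using this once in each argument
gives $\Theta_{Y:Y'}\lesssim\Theta_{XY:X'Y'}$. Multiply by
$\Gamma_{XX'YY'}\Gamma_Y^{-1}\Gamma_{Y'}^{-1}$.

(c) Apply Eq.~(\ref{eq:master}) to $\sigma=\Gamma_{XY}^{-1}$, tracing out $X$.
This gives $\Gamma_{XY}^{-1}\Gamma^H_{XY}\lesssim\Gamma_Y^{-1}\Gamma^H_Y$.
Multiply by $\Gamma_Y(\Gamma^H_{XY})^{-1}$ and invert.
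\end{IEEEproof}

The geometric mean of positive definite operators is
$Y\#_\theta Z=Y^{1/2}(Y^{-1/2}ZY^{-1/2})^\theta Y^{1/2}$, $0\le\theta\le1$, and
$\#=\#_{1/2}$. We recall its properties~\cite{KA,Bhatia}. It is monotone in
both arguments, $\#$ is symmetric, and it is compatible with inverses, tensor
products and direct sums. If $K,K'>0$ commute with each other and with $Y,Z$,
then $(KY)\#_\theta(K'Z)=K^{1-\theta}K'^\theta(Y\#_\theta Z)$. For an isometry
$V$, and in particular for a unit vector,
\begin{equation}\label{eq:ando}
  V^\dagger(Y\#_\theta Z)V\le(V^\dagger YV)\#_\theta(V^\dagger ZV).
\end{equation}
We also use that $x\mapsto x^s$ is operator monotone and operator concave.

On the symmetric subspace of $(ABEL)^{\ox k}$, which all the $\Gamma_X$
preserve, define
\[
  G:=(\Gamma_E\Gamma_L)^{-s/2}\,\bigl(\Gamma_{AE}^s\#\Gamma_{BE}^s\bigr).
\]
On this subspace $\Gamma_{BE}=\Gamma_{AL}$ and $\Gamma_{AE}=\Gamma_{BL}$.
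Since $\Gamma_E$ and $\Gamma_L$ commute with all of these operators, $G$ is
the restriction of each of
\begin{equation}\label{eq:twoforms}
  G_A:=C_{A|E}^s\#C_{A|L}^s,\qquad G_B:=C_{B|E}^s\#C_{B|L}^s .
\end{equation}
The first does not act on Bob's system, and the second does not act on Alice's.

\begin{proposition}\label{prop:replica}
Uniformly in the vector $v$, $\ \av G{v^{\ox k}}\asymp Q(v)^k$.
\end{proposition}

\begin{IEEEproof}
Let $w$ be a symmetric vector and $X$ a group of factors. The eigenvalues of
$w^X$ have the form $r_{\nu i}/d_\nu$, $1\le i\le m_\nu$, each repeated $d_\nu$
times. As $1-\frac p2=\frac{sp}2$, we have
$\av{\Gamma_X^s}w=\sum d_\nu^sr_{\nu i}$ and
$\|w\|_X^p=\sum(d_\nu^sr_{\nu i})^{p/2}$. There are polynomially many terms, so
\begin{equation}\label{eq:schatten}
  \|w\|_X^2\asymp\av{\Gamma_X^s}w .
\end{equation}
Averaging over permutations contracts both Schatten norms. Hence the function
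$f$ in the definition of $\tn w$ may be taken with symmetric values.
Interpolating the Hilbert norms $\av Yw^{1/2}$ and $\av Zw^{1/2}$ at $\theta$
gives $\av{Y\#_\theta Z}w^{1/2}$: after simultaneous diagonalization of the
two forms, this is the interpolation of weighted $\ell_2$
spaces~\cite[Ch.~5]{BL}. With $K=\Gamma_{AE}^s\#\Gamma_{BE}^s$ we obtain
\begin{equation}\label{eq:interp}
  \tn w^2\asymp\av Kw .
\end{equation}

The norm $\tn\cdot$ is multiplicative under tensor products. It is
submultiplicative because one can take the tensor product of the functions
$f$. Its dual is the interpolation norm of the dual Schatten
norms~\cite[Sec.~4.5]{BL}, and is submultiplicative for the same reason.
Testing against a product of norming functionals gives the reverse inequality.

Finally, $K$ commutes with $\Gamma_E$, with $\Gamma_L$, and with tensor powers
of operators on $E$ and on $L$. So Lemma~\ref{lem:SW}(c) and (d), with
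$r=s/2$, yield
\[
  \av G{v^{\ox k}}\asymp\max_{\sigma,\tau}\av K{((\sigma\ox\tau)^{s/4}v)^{\ox k}}.
\]
By Eq.~(\ref{eq:interp}) and multiplicativity, the right side is
$\asymp Q(v)^k$.
\end{IEEEproof}

To estimate $Q$ we use the sandwiched conditional entropies of orders
$\beta=1/(1+s)$ and $\gamma=1/(1-s)\in(1,\infty]$,
\[
  H^\uparrow(B|E)=\tfrac1s\log\max_{\sigma^E}\|\sigma^{s/2}\rho^{BE}\sigma^{s/2}\|_\beta,
  \qquad
  H^\downarrow(B|E)=-\tfrac1s\log\|(\rho^E)^{-s/2}\rho^{BE}(\rho^E)^{-s/2}\|_\gamma .
\]

\begin{lemma}\label{lem:renyi}
For a state $\rho^{BE}$,
\[
  \tr\rho^{\ox k}C_{B|E}^s\lesssim2^{ksH^\uparrow(B|E)},\qquad
  \tr\rho^{\ox k}C_{B|E}^{-s}\lesssim2^{-ksH^\downarrow(B|E)}.
\]
If $\ell\ge\log(1+2|B|)$ and $s<1/(2\ell)$, then
$H^\uparrow(B|E)\le S(B|E)+2s\ell^2$ and $H^\downarrow(B|E)\ge S(B|E)-2s\ell^2$.
\end{lemma}

\begin{IEEEproof}
For the first inequality, bound $\Gamma_E^{-s}$ by Lemma~\ref{lem:SW}(d), and
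apply Eq.~(\ref{eq:schatten}) to $(\sigma^{s/2}\psi)^{\ox k}$, where $\psi$
purifies $\rho$. For the second, restrict $E$ to the support of $\rho^E$, where
$\Gamma_E^s\le((\rho^E)^{-s})^{\ox k}$ by Lemma~\ref{lem:SW}(c). Then
Lemma~\ref{lem:SW}(d) for $BE$ leaves
$\max_\omega\bigl(\tr\omega^s(\rho^E)^{-s/2}\rho\,(\rho^E)^{-s/2}\bigr)^k$,
over states $\omega$, and H\"older's inequality applies.

By~\cite[Lemma~B.9]{DFR}, $H^\downarrow(B|E)\ge S(B|E)-(\gamma-1)\ell^2$ if
$1<\gamma<1+1/\ell$. Here $\gamma-1\le2s<1/\ell$. Since
$1/\beta+1/\gamma=2$, the duality of sandwiched entropies~\cite{MDSFT,Beigi}
gives $H^\uparrow(B|E)\le-H^\downarrow(B|C)$ for a purifying system $C$, and the
remaining bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cmi}]
By Proposition~\ref{prop:replica}, an inequality $\lesssim$ between
expectations of $G$ gives an exact inequality for $Q$. Isometries on any of the
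four factors intertwine all the $\Gamma_X$, so they leave $Q$ unchanged. In
particular the choice of purification does not matter.

(i) Exchanging $A$ with $B$, or $E$ with $L$, exchanges the two cuts in
Definition~\ref{def:cmi}. Replace $f(z)$ by $f(1-z)$.

(ii) A cptp map on $B$ is an isometry into $B_1\ox B_2$, after which $B_2$ is
counted as part of $L$. In $G_A$ this replaces $C_{A|L}$ by
$C_{A|LB_2}\lesssim C_{A|L}$. Likewise, moving $C$ from Bob to Eve replaces
$C_{A|E}$ by $C_{A|EC}\lesssim C_{A|E}$. For Alice use (i). If $B$ is trivial
then $G_B=1$, so discarding $B$ shows $I_\alpha\ge0$.

(iii) By (i) and (ii), it suffices to treat an instrument on $B$ with one Kraus
operator $V_t$ per outcome. Put $\psi_t=V_t\psi$ and
$\psi_{t^k}=\psi_{t_1}\ox\cdots\ox\psi_{t_k}$, and let $H(t^k)$ be the
stabilizer of the word $t^k$. Then
\[
  \av{G_A}{\psi^{\ox k}}=\sum_{t^k}\av{G_A}{\psi_{t^k}}
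  \gtrsim\sum_{t^k}\av{G_A^{H(t^k)}}{\psi_{t^k}}
  \gtrsim\Bigl(\sum_tQ(\psi_t)\Bigr)^k .
\]
The equality holds because $G_A$ does not act on $B^{\ox k}$. The first
inequality is Lemma~\ref{lem:SSA}(c), and the second is
Proposition~\ref{prop:replica} on each block. Thus
$\sum_tQ(\psi_t)\le Q(\psi)$, which is the claim, as $Q$ is homogeneous of
degree two.

(iv) Lemma~\ref{lem:SSA}(b) gives
\begin{equation}\label{eq:subadd}
  G_{B_0B}\lesssim G_{B_0}\ox G_B,
\end{equation}
where the factors on the right act on $(B_0E_0L_0)^{\ox k}$ and
$(BEL)^{\ox k}$. So $Q$ is submultiplicative. For the reverse inequality,
choose product states $\sigma$ and $\tau$ in Definition~\ref{def:cmi} and use
that $\tn\cdot$ is multiplicative.

(v) Let $V:A'\to\widetilde ABEL$ be a Stinespring isometry of $W$, let $\psi$
purify $\rho$ using $L_0$, and put $Z=V^{\dagger\ox k}G_BV^{\ox k}$. By
Eq.~(\ref{eq:subadd}),
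\[
  \av{G_{B_0B}}{(V\psi)^{\ox k}}\lesssim\av{G_{B_0}\ox Z}{\psi^{\ox k}}
  \le\|Z\|\,\av{G_{B_0}}{\psi^{\ox k}} .
\]
As $Z$ is invariant, its norm is attained on an invariant state. By
Lemma~\ref{lem:SW}(c) and (d) with $r=1$,
\[
  \|Z\|\lesssim\max_\sigma\tr Z\sigma^{\ox k}
  =\max_\phi\av{G_B}{(V\phi)^{\ox k}}\asymp\max_\phi Q(V\phi)^k=2^{k\frac s2I_\alpha(W)},
\]
where $\phi$ ranges over unit vectors in $R\ox A'$.

(vi) For unit vectors $\psi$ and $\phi$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
  |\langle\phi|\psi\rangle|^{2k}\le\av G{\psi^{\ox k}}\av{G^{-1}}{\phi^{\ox k}} .
\end{equation}
Apply Eq.~(\ref{eq:ando}) and Lemma~\ref{lem:renyi} to
$G_B^{-1}=C_{B|E}^{-s}\#C_{B|L}^{-s}$ to get
\begin{equation}\label{eq:lower}
  Q(\psi)\ge|\langle\phi|\psi\rangle|^2\,
  2^{\frac s2[H^\downarrow(B|E)_\phi+H^\downarrow(B|L)_\phi]} .
\end{equation}
By Uhlmann's theorem, there are purifications $\psi$ of $\rho$ and $\phi$ of
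$\Delta\ox\sigma$ whose overlap is the fidelity. We have
$H^\downarrow(B|E)_\phi=\log M$. In $\phi^{BL}$ the system $B$ is classical,
because its copy $A$ is traced out. Hence $\phi^{BL}\le1\ox\phi^L$ and
$H^\downarrow(B|L)_\phi\ge0$.

(vii) Eq.~(\ref{eq:lower}) with $\phi=\psi$ gives the first inequality in
\[
  H^\downarrow(B|E)+H^\downarrow(B|L)\le I_\alpha(A:B|E)\le H^\uparrow(B|E)+H^\uparrow(B|L),
\]
and Eq.~(\ref{eq:ando}) with Lemma~\ref{lem:renyi}, applied to $G_B$, gives the
second. Now use $S(B|E)+S(B|L)=I(A:B|E)$ and the last part of
Lemma~\ref{lem:renyi}.

(viii) Let $E$ be trivial and $r=s/2=1-1/\alpha$. Then $\Gamma_A$ and
$\Gamma_B$ commute, and $\av G{\psi^{\ox k}}=\tr Z\Gamma_{AB}^{-r}$ with
$Z=(\Gamma_A\Gamma_B)^{r/2}\rho^{\ox k}(\Gamma_A\Gamma_B)^{r/2}$. The maximum
in $\|Z\|_\alpha=\max_\omega\tr Z\omega^r$ is attained at an invariant state.
So Lemma~\ref{lem:SW}(c) gives
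\[
  \av G{\psi^{\ox k}}\asymp\|Z\|_\alpha
  =2^{r\widetilde D_\alpha(\rho^{\ox k}\|\Gamma_A^{-1}\ox\Gamma_B^{-1})}.
\]
The divergence is at most $k\widetilde D_\alpha(\rho\|\sigma\ox\tau)$ for all
states $\sigma,\tau$, because
$\Gamma_A^{-1}\ox\Gamma_B^{-1}\ge(\sigma\ox\tau)^{\ox k}$. Up to $O(\log k)$
for normalization, it is at least the minimum over all product states on
$A^{\ox k}\ox B^{\ox k}$. For $\alpha>1$ this minimum is
additive~\cite{Burri}, which proves the first claim.

In the classical case take
$\psi=\sum\sqrt{\mu(x,y,z)}\ket x\ket y\ket z\ket{xyz}$, and decompose
$\psi^{\ox k}=\sum_\vartheta\sqrt{p_\vartheta}\,\phi_\vartheta$ by joint types
$\vartheta\ll\mu$, with $p_\vartheta\asymp2^{-kD(\vartheta\|\mu)}$. Each
$\phi_\vartheta$ is a symmetric unit vector. For $K\in\{AE,BE,E,L\}$, its
marginal on $K$ is maximally mixed on a type class, of size $N_K$ say. By
Lemma~\ref{lem:SW}(c), $\Gamma_K\le N_K$ on the support of this marginal, and
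$\av{\Gamma_K^{-s}}{\phi_\vartheta}\lesssim N_K^{-s}$. Writing
$G=(\Gamma_{AE}\Gamma_E^{-1})^s\#(\Gamma_{BE}\Gamma_L^{-1})^s$ and using
Eq.~(\ref{eq:ando}), we find
\[
  \av{G^{\pm1}}{\phi_\vartheta}\lesssim
  \Bigl(\frac{N_{AE}N_{BE}}{N_EN_L}\Bigr)^{\pm s/2}
  \asymp2^{\pm k\frac s2I(X:Y|Z)_\vartheta}.
\]
The triangle inequality for the norm $\av G{\,\cdot\,}^{1/2}$ in one direction,
and Eq.~(\ref{eq:CS}) in the other, give
\[
  I_\alpha=\max_{\vartheta}\Bigl[I(X:Y|Z)_\vartheta-\tfrac\alpha{\alpha-1}D(\vartheta\|\mu)\Bigr].
\]
Insert $I(X:Y|Z)_\vartheta=\inf D(\vartheta\|\mu')$, over
$\mu'=\mu'_Z\mu'_{X|Z}\mu'_{Y|Z}$ of full support. The function
$D(\vartheta\|\mu')-\frac\alpha{\alpha-1}D(\vartheta\|\mu)$ is concave in
$\vartheta$ and convex in the triple $(\mu'_Z,\mu'_{X|Z},\mu'_{Y|Z})$, and its
maximum over $\vartheta$ is $D_\alpha(\mu\|\mu')$. The minimax theorem finishes
the proof.
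\end{IEEEproof}

\section{More than two users}
Suppose now that $m\ge2$ users want a common key. User~1 feeds a channel $W$
with outputs $B_1,\ldots,B_m$ for the users and $E$ for Eve. Let $L$ be the
environment in a Stinespring dilation of $W$. Protocols are as before, with
every user allowed to make announcements. Let $F$ be the maximal fidelity with
$\frac1M\sum_u\proj{u\cdots u}\ox\sigma^{E^nT}$, and let $F^*$ be the same
quantity for an eavesdropper who also holds $L^n$.

As in Csisz\'ar and Narayan's classical theory~\cite{CN}, a \emph{fractional
partition} assigns weights $\lambda_J\ge0$ to the non-empty proper subsets
$J\subset[m]$, with $\sum_{J\ni i}\lambda_J=1$ for each $i$. Its total weight
$\Lambda=\sum_J\lambda_J$ exceeds $1$. Put
\[
  I_\lambda(W):=\max_\phi\Bigl[\sum_J\lambda_JS(A_J|E)-S(A_{[m]}|E)\Bigr]_{W(\phi)},
\]
where $A_1=RB_1$, $A_i=B_i$ for $i>1$, and $A_J=\bigotimes_{i\in J}A_i$.

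\begin{theorem}\label{thm:conference}
Let $\lambda$ be a fractional partition and
$\ell=\log(1+2|B_2|\cdots|B_m|)$. Every $n$-use protocol satisfies
\begin{align}
  (\Lambda-1)\log M&\le nI_\lambda(W)+4\Lambda\ell\sqrt{n\log(1/F)}
    &&\text{if }\log(1/F)<n/4,\label{eq:conf1}\\
  \Lambda\log M&\le nI_\lambda(W)+4\Lambda\ell\sqrt{n\log(1/F^*)}
    &&\text{if }\log(1/F^*)<n/4.\label{eq:conf2}
\end{align}
\end{theorem}

Eq.~(\ref{eq:conf2}) applies to any splitting of the environment of a broadcast
channel into $E$ and $L$. It is a strong converse form of the multipartite
squashed entanglement bounds of~\cite{YHHHOS,STW}.

\begin{IEEEproof}
\emph{The monotone.} Fix a binary tree whose leaves are the sets $J$ with
$\lambda_J>0$. Given an operator at each leaf, combine the two children of
every node by $\#_\theta$, where $\theta$ is the second child's share of the
weight at that node. Call the result at the root $\mathfrak G$. It inherits
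monotonicity, Eq.~(\ref{eq:ando}), and the rules for inverses, tensor products,
direct sums and commuting factors, with exponent $\lambda_J/\Lambda$ for the
leaf $J$. Let $\tn\cdot$ be obtained from the norms $\|\cdot\|_{A_JE}$ by
complex interpolation along the same tree. With $b=s/\Lambda$ and $a=s-b$,
define
\[
  G=\Gamma_E^{-a}\Gamma_L^{-b}\,\mathfrak G(\Gamma^s_{A_JE}),\qquad
  Q(v)=\max_{\sigma,\tau}\tn{(\sigma^{a/2}\ox\tau^{b/2})v}^2 .
\]
Proposition~\ref{prop:replica} remains true: Eq.~(\ref{eq:interp}) and the
submultiplicativity of the norm and of its dual pass from the children of a node
to the node, by the same argument.

For each user $i$, the sets containing $i$ have total exponent $1/\Lambda$, and
$\Gamma_{A_JE}=\Gamma_{A_{J^c}L}$ on the symmetric subspace. So $G$ is the
restriction of
\[
  G_i=\mathfrak G(Y_J^s),\qquad
  Y_J=\begin{cases}C_{A_J|E}&\text{if }i\notin J,\\
                   C_{A_{J^c}|L}&\text{if }i\in J,\end{cases}
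\]
which does not act on $A_i^{\ox k}$. This replaces Eq.~(\ref{eq:twoforms}).
The proofs of (ii) and (iii) apply with $G_i$ when user $i$ acts, and the proof
of (v) applies with $G_1$, since each of them only uses Lemma~\ref{lem:SSA} on
the arguments of the mean. Moving all users into $L$, one after another, turns
$G$ into $1$. Hence $G\gtrsim1$ on the symmetric subspace.

Dilate all local operations, leaving the extra systems with their users. For
each transcript $t$ the final state is then an unnormalized vector $\psi_t$. As
in the proof of Theorem~\ref{thm:converse}, $\sum_tQ(\psi_t)\le c^n$, where
$c$ is the maximum of $Q$ over the outputs of one channel use. For
$s<1/(2\ell)$, Eq.~(\ref{eq:ando}) and Lemma~\ref{lem:renyi}, applied to $G_1$,
give
\[
  \log c\le s\bigl(I_\lambda(W)/\Lambda+2s\ell^2\bigr).
\]

\emph{Ideal keys.} From now on $E$ and $L$ denote the outputs of all $n$ uses.
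Let $\phi=M^{-1/2}\sum_u\ket{u\cdots u}\ox\phi_u$, with unit vectors $\phi_u$
on $EL$ and the users' remaining memories. We claim that
\begin{equation}\label{eq:ideal}
  \av{G^{-1}}{\phi^{\ox k}}\lesssim M^{-k\kappa},
\end{equation}
with $\kappa=a$ if $\phi_u^E$ is independent of $u$, and with $\kappa=s$ if
$\phi_u^L$ is independent of $u$ as well.

Since $G_1$ does not act on the key of user~1, the left side is the average over
words $u^k$ of $\av{Z_{u^k}}{\phi_{u^k}}$. Here
$\phi_{u^k}=\bigotimes_j\phi_{u_j}$, and $Z_{u^k}$ is the compression of
$G_1^{-1}$ to the value $u^k$ of all other key registers. Let $H$ be the
stabilizer of $u^k$ and $N$ the size of its orbit. We have
$G_1^{-1}=\Gamma_E^a\Gamma_L^b\,\mathfrak G(\Gamma_{X_J}^{-s})$, where $X_J$ is
$A_JE$ or $A_{J^c}L$ and contains at least one key register. The compression
of $\Gamma_{X_J}^{-1}$ is an $H$-invariant operator on the system $X_J^0$
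obtained by removing the key registers from $X_J$. Its trace is the same for
all $N$ words of the orbit, and so is $\lesssim1/N$. By Lemma~\ref{lem:SW}(c),
the compression is $\lesssim N^{-1}(\Gamma^H_{X_J^0})^{-1}$.
Eq.~(\ref{eq:ando}) and operator concavity now give
\[
  Z_{u^k}\lesssim N^{-s}\,\Xi_E^a\,\Xi_L^b\,(G_{1,0}^H)^{-1},\qquad
  \Xi_X:=\Gamma_X(\Gamma_X^H)^{-1},
\]
where $G_{1,0}$ is $G_1$ formed without the key registers. The three operators
on the right commute and preserve the $H$-invariant vectors, which include
$\phi_{u^k}$. On these vectors $G_{1,0}^H\gtrsim1$. As $a+b\le1$, H\"older's
inequality yields
\[
  \av{Z_{u^k}}{\phi_{u^k}}\lesssim
  N^{-s}\av{\Xi_E}{\phi_{u^k}}^a\av{\Xi_L}{\phi_{u^k}}^b .
\]
The marginal $\phi_{u^k}^E$ is an invariant state, so
$\av{\Xi_E}{\phi_{u^k}}\le\tr\Gamma_E^{-1}\Xi_E=\tr(\Gamma_E^H)^{-1}\lesssim1$.
The same holds for $L$ if $\phi_u^L$ is independent of $u$. Otherwise, summing
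over the orbit gives $\phi_{u^k}^L\le N\Gamma_L^{-1}$, and so
$\av{\Xi_L}{\phi_{u^k}}\lesssim N$. In either case
$\av{Z_{u^k}}{\phi_{u^k}}\lesssim N^{-\kappa}$. Each of the polynomially many
orbits therefore contributes $\lesssim M^{-k}N^{1-\kappa}\le M^{-k\kappa}$ to
the average, and Eq.~(\ref{eq:ideal}) is proved.

\emph{Conclusion.} Enlarge the memories if necessary. By Uhlmann's theorem and
Cauchy--Schwarz, $F^2\le\sum_t|\langle\phi^{(t)}|\psi_t\rangle|^2$ for vectors
$\phi^{(t)}$ of the above form with $\kappa=a$. The same holds for $F^*$ with
$\kappa=s$. Eqs.~(\ref{eq:CS}) and (\ref{eq:ideal}) give $F^2M^a\le c^n$ and
$F^{*2}M^s\le c^n$. Take logarithms and choose $s=\sqrt{g/n}/\ell$, with
$g=\log(1/F)$ or $g=\log(1/F^*)$ respectively (let $s\to0$ if $g=0$). This
gives Eqs.~(\ref{eq:conf1}) and (\ref{eq:conf2}).
\end{IEEEproof}

\section{Discussion}
The theorem of Hayashi, Tyagi and Watanabe holds for all finite-dimensional
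quantum wiretap channels, in the same range of parameters, although its proof
by comparison with a Markov chain does not carry over. By
Theorem~\ref{thm:cmi}(viii), $I_\alpha$ is a quantum extension of the
divergence underlying that proof, with the correct limit at $\alpha=1$. The
range $\epsilon^2+\delta^2<1$ is essentially the best possible: for
$\epsilon^2+\delta^2>1$, the mixing argument of~\cite{Winter} achieves the full
classical capacity of Bob's channel.

Just as classically, $I(W)$ is in general only an upper bound on the capacity
with discussion. In particular, Corollary~\ref{cor:capacity}(a) requires
physical degradedness. The degradedness of~\cite{Winter} constrains only the two
marginal channels, whereas the capacity with discussion depends on the joint
output state.

Several questions about $I_\alpha$ remain. The restriction to $\alpha\le2$
comes from the operator monotonicity of $x^s$, and we do not know how to remove
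it. We have not shown that $I_\alpha$ is monotone in $\alpha$, that
$I_\alpha\ge I$, or that it vanishes only on Markov chains. If
$I_\alpha(W)<I(W)$ for some channel, then Eq.~(\ref{eq:main}) improves on the
conditional mutual information even as a weak converse. Finally, it would be
good to know whether Definition~\ref{def:cmi} and the quantities of~\cite{GBT}
belong to a single family.

\end{document}
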